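# Exploring with Epistemic Bellman Operators: Exact Inference Fails, Langevin Dynamics Succeeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Q-learning alternates between inferring a posterior given target values and refreshing those targets. The process is known to converge to the fixed point of an Epistemic Bellman Operator. We show that Thompson sampling from this fixed point does not explore. On MDPs of size polynomial in $N$, it sees no reward for $e^{\Omega(N)}$ episodes, under every non-increasing count-based noise schedule. We then show that a Langevin sampler whose targets are refreshed before it has mixed attains $\tilde O(\sqrt T)$ regret over $T$ episodes, with polynomial constants, in every tabular discounted MDP. The guarantee is lost if the targets are refreshed slowly, or if the sampler is preconditioned so that all coordinates mix equally fast.

## 1 Introduction

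A main reason to keep a posterior over Q-values is deep exploration. An agent draws a Q-function, follows it greedily for an episode, and is thereby led towards what it does not know [1, 2]. Model-free agents build this posterior from bootstrapped targets, so they must interleave inference with target updates.

Van der Vaart, Spaan and Yorke-Smith [3] gave this scheme a common description. Their Epistemic Bellman Operator (EBO) performs one exact inference step and one target update. They proved that it is a contraction, and proposed it as the ideal that algorithms such as EVE [4] and Langevin DQN [5] approximate. Convergence does not say whether the limit serves its purpose. Existing regret bounds for randomized value functions [6, 7] do not say so either, because they analyze a backward sweep through a finite-horizon problem. For Langevin DQN itself, the evidence in [5] consists of experiments and an informal argument about the propagation of uncertainty.

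We answer the question in the tabular setting, and find that the ideal and its approximation behave in opposite ways. Our contributions are the following.

- We prove that Thompson sampling from the EBO fixed point can need exponentially many episodes to see any reward. The agent starts without data, and the result covers every non-increasing noise schedule and a broad class of noise laws.
- We prove a $\tilde O(\sqrt T)$ regret bound for tabular Langevin DQN with frequent target updates. To our knowledge this is the first regret bound for that iteration.
- For a family of samplers containing both, we determine exactly which degrees of preconditioning allow efficient exploration. We also show that the target period must shrink polynomially with the size of the problem.

## 2 Background

### 2.1 Markov Decision Processes

We consider an MDP with $S$ states and $d$ state-action pairs, written $x=(s,a)$. The rewards $r(x)\in[0,1]$ and transitions $P(\cdot\mid x)$ are unknown. Missing transition mass means termination, which has value zero. The discount is $\gamma$, and $H=1/(1-\gamma)\ge2$.

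An episode starts in $s_0$ and is cut off after each step with probability $1-\gamma$. A cut-off is not recorded as a termination. The expected reward of an episode under policy $\pi$ is therefore $V^\pi(s_0)$. We write $\mu^\pi(x)$ for its expected number of visits to $x$.

For a Q-function we put $V(s)=\max_aQ(s,a)$ and $BQ=r+\gamma PV$. If $\pi_i$ is played in episode $i$, then

$$\mathrm{Regret}(T)=\sum_{i=1}^T\big(V^*(s_0)-V^{\pi_i}(s_0)\big).$$

### 2.2 Epistemic Bellman Operators

Let $n_x$ be the number of visits to $x$ in the data set $\mathcal D$, and let $w_x=\max(n_x,1)$. Let $\hat r$ and $\hat P$ be the empirical rewards and transitions, set to zero at unvisited pairs, and let $B_{\mathcal D}Q=\hat r+\gamma\hat PV$.

Take a normal likelihood of variance $\sigma^2$ for the temporal difference errors. Use a flat prior at visited pairs and the prior $\mathcal N(0,\sigma^2)$ at unvisited pairs. Given targets $Q'$, the posterior has independent coordinates

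$$Q(x)\sim\mathcal N\big(B_{\mathcal D}Q'(x),\ \sigma^2/w_x\big).\tag{1}$$

Alternating exact inference with target updates gives the Markov chain

$$Q_k=B_{\mathcal D}Q_{k-1}+\epsilon_k,\tag{2}$$

with independent noise vectors $\epsilon_k$. The EBO maps the law of $Q_{k-1}$ to that of $Q_k$, and it has a unique fixed point [3].

## 3 Problem Statement

### 3.1 Inference Between Target Updates

In practice a sampler runs for a limited time between target updates. The Langevin diffusion for (1), with preconditioner proportional to $w_x^{\beta-1}$, is

$$dQ(x)=-w_x^\beta\big(Q(x)-B_{\mathcal D}Q'(x)\big)\,dt+\sigma\sqrt{2w_x^{\beta-1}}\;dW(x).$$

Running it for time $\Delta$ and copying the result to the targets gives the following chain.

**Definition 3.1 (Langevin EBO).** For $\beta\in[0,1]$ and $\Delta\in(0,\infty]$, put $\alpha_x=1-\exp(-\Delta w_x^\beta)$. With independent standard normal variables $z_k(x)$, let

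$$Q_k(x)=(1-\alpha_x)Q_{k-1}(x)+\alpha_xB_{\mathcal D}Q_{k-1}(x)+\sigma\sqrt{\frac{\alpha_x(2-\alpha_x)}{w_x}}\;z_k(x).\tag{3}$$

Three cases are of particular interest.

- $\Delta=\infty$ is the EBO.
- $\beta=1$ is plain Langevin dynamics. For small $\Delta$, this is the discounted counterpart of the tabular iteration in [5], with the Euler step replaced by the exact transition.
- $\beta=0$ preconditions by the inverse Hessian. It is a soft update with the same rate at every pair.

Two copies of (3) driven by the same noise approach each other in the supremum norm by a factor $1-\min_x\alpha_x/H$ per step. The stationary law is therefore unique.

By the *Thompson agent* of a chain we mean the following. It starts with no data. Before each episode it draws $Q$ from the stationary law for its current data, and it follows the greedy policy of $Q$ throughout the episode. We ask when this agent explores efficiently.

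### 3.2 What Does a Sample Remember?

Unrolling (3) shows that the stationary chain satisfies

$$Q_k(x)=\epsilon_k(x)+\mathbb E_\tau\big[B_{\mathcal D}Q_{k-\tau}(x)\big].\tag{4}$$

Here $\tau$ is a geometric *holding time* on $\{1,2,\dots\}$ with mean $1/\alpha_x$. The noise is $\epsilon_k(x)=\sigma w_x^{-1/2}\xi_k(x)$, where the $\xi(x)$ are independent stationary Gaussian sequences with covariance $(1-\alpha_x)^{|k-k'|}$.

Uncertainty thus propagates with a delay. Under exact inference, a state $t$ steps from an uncertain pair sees the noise drawn there $t$ updates ago. The states along a route see different draws and can disagree about whether the route is worth taking.

This observation alone does not give a lower bound. The maximum in $B_{\mathcal D}$ biases values towards noisy regions, and the noise adapts to the agent's behaviour through the counts. Both effects favour exploration, and a proof has to control them over the whole learning process.

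## 4 Exact Inference Does Not Explore

We allow the agent more freedom than (1) does. Fix any symmetric unimodal density with finite mean, such as a normal, Laplace or logistic density. In (2), let $\epsilon_k(x)=\sigma(n_x)z_k(x)$, where the $z_k(x)$ are independent draws from that density. The *schedule* $\sigma(\cdot)$ is any positive non-increasing function, and it may be chosen afresh before every episode.

**Theorem 4.1 (Exact inference).** *For every large $N$ there is an MDP with $H=N^{20}$, $O(H)$ states and at most two actions per state, with the following property. For every schedule, with probability $1-o(1)$, the Thompson agent of (2) receives no reward in its first $T=\lfloor e^{cN}\rfloor$ episodes. Moreover,*

$$\mathbb E\,\mathrm{Regret}(T)\ge T/4.$$

*The constant $c>0$ is absolute, and the $o(1)$ is uniform over schedules.*

All proofs are in Appendix A. The MDP has $N$ gates followed by a long corridor. At each gate the agent may advance, or return to the start for another lap. The uncertain corridor is attractive, but the next lap offers a new draw of its value, so waiting often looks better still. The gates make this comparison independently, and one vote for waiting traps a stationary policy.

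In particular, inflating the posterior variance, which suffices for backward sweeps [6], does not help here.

## 5 Langevin Dynamics Explores

For $\beta>0$, rarely visited pairs move slowly and frequently visited pairs move quickly. The well-known part of the MDP then has time to agree on one draw of the uncertain part.

**Theorem 5.1 (Regret).** *Let $\beta,\Delta\in(0,1]$ and $\Lambda=\log(2dHT/\Delta)$. There is an absolute constant $C$ such that, if $\sigma\ge C\sqrt d\,H^{3/2}\Lambda^2$, the Thompson agent of (3) satisfies, in every MDP,*

$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\Big(\sigma H\big[\sqrt S\,d^{\beta/2}(HT)^{1-\beta/2}+HT\sqrt\Delta\,\big]\Big).$$

*Here $\tilde O$ hides powers of $\Lambda$. For $\beta=1$, $\Delta=1/(HT)$ and the smallest allowed $\sigma$, the bound is $\tilde O(H^3d\sqrt{ST})$.*

*The same bounds hold if the agent keeps a single Q-table, initially zero, and applies $\lceil CH\Lambda/\Delta\rceil$ updates (3) before each episode.*

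The key estimate bounds the Bellman residual of a sample at $x$ by $\tilde O\big(\sigma H(w_x^{-\beta/2}+\sqrt\Delta)\big)$, however uncertain the successors of $x$ are. The next theorem shows that both $\beta>0$ and a small $\Delta$ are needed.

**Theorem 5.2 (Necessity).** *For every large $N$ there is an MDP with $H=N^{100}$, $O(H)$ states and at most two actions per state, with the following property. If $\beta=0$, or if $\Delta N^\beta\ge(\log N)^2$, then the conclusion of Theorem 4.1 holds for the Thompson agent of (3), for every $\sigma>0$.*

Combining the two theorems gives a characterization.

**Corollary 5.3.** *Fix $\beta\in[0,1]$, and allow $\sigma$ and $\Delta$ to depend on $d$, $H$ and $T$. A regret bound $\mathrm{poly}(d,H)\,T^{1-\delta}$ with $\delta>0$ is attainable in all MDPs if and only if $\beta>0$.*

With frozen targets, all these samplers have the same stationary distribution (1). Whether they explore is decided by how fast the coordinates move relative to each other and to the targets.

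## 6 Related work

The EBO and its contraction property are due to van der Vaart et al. [3]. Settai et al. [8] prove convergence of noisy temporal difference learning in a mean-field regime, and Weissmann et al. [9] study how the target period affects the convergence of Q-learning. These results concern convergence, whereas ours concern the data that the agent collects.

The closest lower bound is that of Janz et al. [10]. They show that propagating variances is insufficient when Q-values are independent and symmetric about a common value at each state. The EBO fixed point does not satisfy these hypotheses, because its values are dependent and skewed by maximization. It is also known that resampling at every time step can destroy deep exploration [2]. Theorem 4.1 finds a related failure within a single sample that is held for the whole episode.

The closest upper bounds are those of Russo [6] for randomized least-squares value iteration and Ishfaq et al. [7] for its Langevin version. Both keep separate parameters for each stage and fit them backwards. The targets are then the very values used for acting, so the delay in (4) never arises. Our passage from optimism to regret follows the idea in [6]. The residual estimate and the variance bound under random delays are the new steps. Theorem 5.1 supports the claim of Dwaracherla and Van Roy [5], while Theorem 5.2 shows that propagation of uncertainty cannot be the whole explanation.

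## 7 Conclusion

We have shown that the fixed point of exact Bayesian target updates can fail to explore under any non-increasing noise schedule. Langevin dynamics with frequent target updates explores efficiently, because it changes uncertain values slowly.

The results are tabular and use full-batch updates. The upper bound needs inflated noise and is not minimax optimal. The lower bounds assume centred noise and no prior shrinkage at visited pairs, and they do not apply to ensembles with fixed perturbations. Extending the analysis to function approximation is open.

## References

[1] I. Osband, B. Van Roy and Z. Wen. Generalization and exploration via randomized value functions. *ICML*, 2016.

[2] I. Osband, B. Van Roy, D. Russo and Z. Wen. Deep exploration via randomized value functions. *JMLR* 20, 2019.

[3] P. R. van der Vaart, M. T. J. Spaan and N. Yorke-Smith. Epistemic Bellman operators. *EWRL*, 2024.

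[4] S. Schmitt, J. Shawe-Taylor and H. van Hasselt. Exploration via epistemic value estimation. *AAAI*, 2023.

[5] V. Dwaracherla and B. Van Roy. Langevin DQN. arXiv:2002.07282.

[6] D. Russo. Worst-case regret bounds for exploration via randomized value functions. *NeurIPS*, 2019.

[7] H. Ishfaq, Q. Lan, P. Xu, A. R. Mahmood, D. Precup, A. Anandkumar and K. Azizzadenesheli. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. *ICLR*, 2024.

[8] H. Settai, T. Kozuno and S. Ito. On the convergence of semi-gradient TD: A mean field perspective. arXiv:2610.20014.

[9] S. Weissmann, T. Aach, B. Wille, S. Kassing and L. Döring. The role of target update frequencies in Q-learning. arXiv:2602.03911.

[10] D. Janz, J. Hron, P. Mazur, K. Hofmann, J. M. Hernández-Lobato and S. Tschiatschek. Successor uncertainties: Exploration and uncertainty in temporal difference learning. *NeurIPS*, 2019.

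[11] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

## A Proofs

Constants $c,C>0$ may change from line to line.

### A.1 Stability

Let $\alpha_0>0$ be a lower bound on $\alpha_x$ over visited pairs. Define

$$\varphi(k)=1+\frac{k\alpha_0}{2H},\qquad \|f\|_\varphi=\sup_{k\ge0,\;x}\frac{|f_{-k}(x)|}{\varphi(k)}.$$

**Lemma A.1.** *If $\|\epsilon\|_\varphi<\infty$, then (4) has a unique solution of finite norm at times $k\le0$, and $\|Q\|_\varphi\le2H(1+\|\epsilon\|_\varphi)$. The solutions for two inputs satisfy $\|Q-Q'\|_\varphi\le2H\|\epsilon-\epsilon'\|_\varphi$.*

*Proof.* At unvisited pairs $B_{\mathcal D}$ vanishes. At visited pairs, $\mathbb E_\tau\varphi(k+\tau)\le(1+\frac1{2H})\varphi(k)$. The right side of (4) is therefore a contraction with modulus $\gamma(1+\frac1{2H})\le1-\frac1{2H}$. □

Stationary noise with finite mean has finite norm almost surely, by the Borel–Cantelli lemma. The resulting solution is the stationary chain. We take $Q_0$ as the agent's sample.

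### A.2 The hard MDP

The MDP has parameters $N$, $\ell$ and $H$. Theorem 4.1 uses $(\ell,H)=(1,N^{20})$, and Theorem 5.2 uses $(\ell,H)=(N^{51},N^{100})$. Put $\eta=N^{-4}$ and $M=N^5$.

- A *forward track* $u_0\to u_1\to\dots\to u_{N\ell}$ starts at $u_0=s_0$. The *gates* are $g_j=u_{(j-1)\ell}$ for $j=1,\dots,N$.
- A *return track* $e_1\to e_2\to\dots\to e_{N\ell}$ ends at $e_{N\ell}=u_0$.
- At a gate $u_t$, the action *advance* terminates with probability $\eta$ and otherwise moves to $u_{t+1}$. The action *return* moves to $e_{t+1}$. All other states have one action.
- A *corridor* $c_0\to\dots\to c_{H-1}$ starts at $c_0=u_{N\ell}$. Its last state leads to the goal with probability $1/H$ and otherwise terminates.
- The goal is absorbing and pays $1$ per step. All other rewards are zero.

Thus $V^*(s_0)=\gamma^{N\ell+H}(1-\eta)^N\to1/e$.

A *pass* is an episode that reaches $c_0$, and $m$ denotes the number of passes so far. Forward pairs have count at least $m$, and corridor pairs have count at most $m$. A gate is *tried* once its return action has been taken. Its *return route* consists of that action and the return-track pairs after it. Let $p_j$ be the empirical survival probability of advancing at gate $j$.

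The data are *regular* if the following hold:

1. $M/2\le m<M$ and the goal has not been reached.
2. $1-p_j\in[\eta/2,2\eta]$ for every $j$.
3. At least $N/4$ gates are tried.
4. All corridor pairs, and all pairs on return routes of tried gates, have count at least $N$.

**Lemma A.2.** *For the agents of Theorems 4.1 and 5.2, the following holds with probability $1-o(1)$. The first $M$ passes miss the goal, and the data are regular at the start of every episode with $M/2\le m<M$.*

*Proof.* One of the first $M$ passes reaches the goal with probability at most $M/H$. By Chernoff's bound, condition 2 fails at some sample size $n\ge M/2$ with probability at most $N\sum_{n\ge M/2}2e^{-n\eta/8}=o(1)$.

When the agent first acts at a gate, both actions are unvisited. Their noise sequences are exchangeable, and they affect other states only through their maximum. The first action is therefore a fair coin given the past. Condition 3 follows from Hoeffding's inequality.

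A policy that returns at a gate repeats the same lap until the episode ends. The episode ends during a given lap with probability at most $N\eta+N\ell/H\le2N^{-3}$. So, with probability $1-O(1/N)$, every episode that tries a gate for the first time completes $N$ laps. Finally, each pass completes the corridor with probability at least $\gamma^H\ge1/4$. This gives condition 4. □

For either lower bound, it now suffices to prove the following.

$(\ast)$ Among the first $T$ episodes, the expected number of passes that start from regular data is $o(M)$.

Indeed, Markov's inequality and Lemma A.2 then show that, with probability $1-o(1)$, $m$ stays below $M$ and the goal is not reached. Episodes that start after the goal has been reached have value at most $1$. The episode that first reaches it earns at most $H$ in expectation. The expected total reward is therefore at most $o(T)+H$, which gives the regret bound.

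### A.3 Proof of Theorem 4.1

Fix regular data and put $\sigma_*=\sigma(m)$. Call a tried gate *noisy* if some pair on its return route has count below $M$. The noise scale is at most $\sigma_*$ on forward pairs and on the return routes of tried gates that are not noisy. It is at least $\sigma_*$ in the corridor.

**Step 1: the gates decide independently.** Give $u_t$ and $e_t$ position $t$, and give $c_i$ position $N+i$. Every empirical transition adds one to the position modulo $N$. Hence $Q_0(g_j,\cdot)$ depends only on variables $z_k(x)$ with

$$k+\mathrm{position}(x)\equiv j-1\pmod N.$$

These sets of variables are disjoint for different gates.

**Step 2: a tried gate $j$ with no later noisy gate returns with probability at least $1/9$.** Put $n=N+1-j$ and $Z=\gamma^nV_{-n}(g_1)$. Then

$$Q_0(g_j,\text{return})=\omega+Z,$$

where $\omega$ is the discounted noise on the return route.

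Unrolling (2) writes $Q_0(g_j,\text{advance})$ as a maximum over two kinds of route.

- A route that returns at a later tried gate $i$ is worth $p_j\cdots p_{i-1}Z$, plus its noise.
- A route that ends at a later untried return action, or enters the corridor, is worth its forward noise plus a final term. That term is the discounted, survival-weighted value of the untried action or of $c_0$.

Let $Y$ be the largest of these final terms, of which there are at most $N$. Let $Y'$ be the same quantity with all times shifted by $-N$. The variables $Y$, $Y'$ and $\omega$ use disjoint noise, so they are independent. Also, $Y$ and $Y'$ have the same continuous law.

Consider three events:

- (a) $|z|\le N^2$ for the at most $4N$ variables met on forward pairs in this lap and the next, and on the return routes of later tried gates in this lap.
- (b) $\omega\ge0$.
- (c) $Y'>N^8\sigma_*$ and $Y<(1-5N\eta)Y'$.

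Suppose all three hold. The noise on each advancing route, excluding any final term, is at most $N^3\sigma_*\le\eta Y'/N$ in absolute value. Advancing through gate $j$ on the next lap gives

$$Z\ge\gamma^Np_1\cdots p_{j-1}Y'-N^3\sigma_*\ge(1-4N\eta)Y'.$$

Consequently,

$$Q_0(g_j,\text{advance})\le\max\{(1-\eta/2)Z,\;Y\}+\eta Y'/N<Z\le Q_0(g_j,\text{return}).$$

Event (a) has probability $1-O(1/N)$ by Markov's inequality, and (b) has probability $1/2$.

For (c), note that the value of $c_0$ is a sum of $H$ independent variables $z$ with coefficients at least $\sigma_*/4$. We use the Littlewood–Offord bound [11]: if $k$ coefficients have magnitude at least $t$, a sum with independent random signs lies in a given open interval of length $2t$ with probability $O(k^{-1/2})$.

With probability $1-o(1)$, at least $H/3$ of the magnitudes $|z|$ exceed their median. Conditioning on the magnitudes, the value of $c_0$ lies in $[-2N^8\sigma_*,2N^8\sigma_*]$ with probability $O(N^8/\sqrt H)+o(1)=o(1)$. Its weight in $Y'$ is at least $1/2$, so $\mathbb P(Y'>N^8\sigma_*)\ge\frac12-o(1)$. Exchangeability gives

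$$\mathbb P\big(Y'>\max(Y,N^8\sigma_*)\big)\ge\tfrac14-o(1).$$

Convolution preserves symmetry and unimodality, so each term in the maximum $Y'$ has a symmetric unimodal density. Such a density is at most $1/(2y)$ at $y>0$. Given $Y>0$, the probability that some term lies in $(Y,\,Y/(1-5N\eta)]$ is therefore $O(N^2\eta)=o(1)$.

Hence (c) has probability at least $\frac14-o(1)$, and all three events hold with probability at least $\frac18-o(1)$.

**Step 3: counting passes.** Let *Open* be the event that the policy advances at every gate. Let *Trap* be the event that the first gate at which it returns is noisy.

If no gate is noisy, Steps 1 and 2 give $\mathbb P(\text{Open})\le(8/9)^{N/4}$. Otherwise, applying them to the last noisy gate gives $\mathbb P(\text{Trap})\ge\mathbb P(\text{Open})/9$. In both cases,

$$\mathbb P(\text{Open})\le9\,\mathbb P(\text{Trap})+(8/9)^{N/4}.$$

Given its policy, a Trap episode completes $\lfloor N^3/4\rfloor$ laps with probability at least $1/2$. This can happen only $O(M/N^3)$ times at a gate before that gate stops being noisy. The expected number of Trap episodes is therefore $O(M/N^2)$.

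The expectation in $(\ast)$ is at most $O(M/N^2)+T(8/9)^{N/4}$, which is $o(M)$ for small $c$. □

### A.4 Proof of Theorem 5.1

Take $\alpha_0=\Delta/2$ and $L=\lceil CH\Lambda\rceil$. With probability at least $1-1/(HT)$, all episodes have length at most $L$, and at the start of each episode

$$|(\hat P-P)V^*|(x)\le CH\sqrt{\Lambda/w_x},\qquad\|\hat P(\cdot\mid x)-P(\cdot\mid x)\|_1\le C\sqrt{S\Lambda/w_x}.\tag{5}$$

This follows from Hoeffding's inequality and a union bound over pairs, sample sizes up to $TL$, and sign vectors. We also always have $|\hat r(x)-r(x)|\le w_x^{-1/2}$.

Episodes whose data violate (5), or contain a count above $TL$, contribute at most $1$ to the expected regret. Steps 1 to 3 condition on the data of any other episode.

**Step 1: Bellman residuals are local.** Let $R\ge1$ be the smallest number such that, for all $x$, $k\ge0$ and $t\ge1$,

$$|\xi_{-k}(x)|\le R\varphi(k),\qquad|\xi_{-k}(x)-\xi_{-k-t}(x)|\le R\sqrt{\alpha_xt}\,\varphi(k)\varphi(t).$$

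The increment has variance at most $2\alpha_xt$. A union bound gives, for $y\ge1$,

$$\mathbb P(R>y)\le Cd(H/\Delta)^2e^{-y^2/4}.\tag{6}$$

Lemma A.1 gives $\|Q_0\|_\infty\le4H\sigma R$. Now apply the lemma to $\epsilon$ and its shift by $t$. Since $\alpha_x/w_x\le\Delta$ at every pair,

$$\|Q_{-t}-Q_0\|_\infty\le2H\sigma R\sqrt{\Delta t}\,\varphi(t).$$

For the holding time at $x$, Cauchy–Schwarz gives $\mathbb E_\tau[\sqrt\tau\,\varphi(\tau)]\le2/\sqrt{\alpha_x}$. Also $\Delta/\alpha_x\le\Delta+w_x^{-\beta}$. Subtracting $B_{\mathcal D}Q_0(x)$ from (4) now yields

$$|Q_0-B_{\mathcal D}Q_0|(x)\le5H\sigma R\big(w_x^{-\beta/2}+\sqrt\Delta\big).\tag{7}$$

**Step 2: enough noise survives the delays.** Replace the maximum in $B_{\mathcal D}$ by the action of a fixed optimal policy $\pi^*$. Let $G$ be the stationary value at $s_0$ of the resulting linear chain, driven by the same noise. By monotonicity, $V_0(s_0)\ge G$. The variable $G$ is normal, and its mean is the empirical value $\hat V^{\pi^*}(s_0)$. Let $\nu^2$ be its variance.

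Consider a walker that follows $\pi^*$ from $s_0$ in the empirical MDP. It stays at each pair for an independent holding time, and is killed with probability $1-\gamma$ on each move. Let $q_k(x)$ be the probability that it is at $x$ at time $k$. Expanding the linear chain gives

$$\nu^2=\sigma^2\sum_{k,x}q_k(x)^2\,\frac{\alpha_x(2-\alpha_x)}{w_x}.$$

Fix $w\ge1$, and put $\alpha=1-e^{-\Delta w^\beta}$ and $A=\{x:w_x\le w\}$. On $A$ we have $\alpha_x\le\alpha$ and, by concavity in $w$, $\alpha_x/w_x\ge\alpha/w$. Off $A$ we have $\alpha_x\ge\alpha$.

Let $J_w$ count how many of the walker's first $L$ pairs lie in $A$. Condition on the sequence of pairs, and consider the time spent at these first $L$ pairs.

- The time outside $A$ is at most $2L/\alpha$ with probability at least $1/2$, by Markov's inequality.
- The time inside $A$ dominates a sum of $J_w$ geometric variables of mean $1/\alpha$. It is at least $J_w/(2\alpha)$ with probability at least $1/8$, by the Paley–Zygmund inequality.

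These events are independent. When both occur, the walker spends at least $J_w/(2\alpha)$ time units in $A$ before time $K=\lceil3L/\alpha\rceil$. Hence

$$\sum_{k<K}\sum_{x\in A}q_k(x)\ge\frac{\mathbb EJ_w}{32\alpha}.$$

The sum has at most $4dL/\alpha$ terms, so Cauchy–Schwarz gives

$$\frac{\mathbb EJ_w}{\sqrt w}\le64\sqrt{dL}\;\frac\nu\sigma.$$

Let $\hat\mu$ be the occupancy of $\pi^*$ in the empirical MDP. Summing over the $O(\Lambda)$ powers of two up to $2TL$ gives

$$\sum_x\frac{\hat\mu(x)}{\sqrt{w_x}}\le C\Lambda\sqrt{dL}\;\frac\nu\sigma+H\gamma^L.$$

By (5) and the assumption on $\sigma$, we conclude that

$$V^*(s_0)-\mathbb EG=\big\langle\hat\mu,\;r-\hat r+\gamma(P-\hat P)V^*\big\rangle\le\nu+1/T.\tag{8}$$

**Step 3: the regret of one episode.** Let $\pi$ be greedy for $Q_0$, and put

$$Y=V_0(s_0)-V^\pi(s_0)=\langle\mu^\pi,\;Q_0-BQ_0\rangle.$$

We have $Y\ge G-V^*(s_0)$. A standard normal $z$ satisfies $\mathbb E(z-1)^+>0.08$, so (8) gives $\mathbb EY^+\ge0.08\nu-1/T$. Using (8) again,

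$$\mathbb E\big[V^*(s_0)-V^\pi(s_0)\big]\le\nu+1/T+\mathbb EY^+\le14\big(\mathbb EY^++1/T\big).$$

By (5), (7) and the bound on $\|Q_0\|_\infty$,

$$Y^+\le CH\sigma R\Big(\sqrt{S\Lambda}\sum_x\mu^\pi(x)w_x^{-\beta/2}+H\sqrt\Delta\Big).$$

The bracket is at most $2H\sqrt{S\Lambda}$. By (6), replacing $R$ with $C\sqrt\Lambda$ therefore costs at most $\sigma/T$ in expectation.

**Step 4: summing over episodes.** The quantity $\sum_x\mu^\pi(x)w_x^{-\beta/2}$ is the expected sum of $w_x^{-\beta/2}$ along the episode. When all episodes have length at most $L$, the $j$-th visit to a pair occurs with $w_x\ge\max(1,j-L)$. The total over all episodes is then at most

$$dL+2d^{\beta/2}(TL)^{1-\beta/2}.$$

The event that some episode is longer contributes $O(1)$ in expectation, because episode lengths have geometric tails.

If $T\ge dL$, the second term dominates and the stated bound follows. If $T<dL$, the stated bound follows from $\mathrm{Regret}(T)\le HT$.

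**Finitely many updates.** Couple the agent's table with a stationary chain that uses the same noise during the updates before the episode. Let $\zeta$ be their final distance in the supremum norm. Each update contracts the distance by $1-\Delta/(2H)$. For any data, the stationary chain has expected supremum norm $O(H\sigma\sqrt\Lambda)$. Induction over episodes therefore gives $\mathbb E\zeta\le\sigma/(HT)$.

The agent's value at $s_0$ is at least $G-\zeta$, and its residual $Q-BQ$ differs from the stationary one by at most $2\zeta$. Step 3 goes through with an additional $O(H\,\mathbb E\zeta)$ per episode, which is $O(\sigma)$ in total. □

### A.5 Proof of Theorem 5.2

Fix regular data. All empirical rewards vanish, so we may rescale to $\sigma=1$. We show that the policy advances at every gate with probability at most $e^{-cN}$. After decreasing $c$, this implies $(\ast)$.

In Steps 1 to 3 we assume that all visited pairs have a common rate $\alpha\in(0,1]$, which covers $\beta=0$. Let $\tau_n$ be the sum of $n$ independent holding times.

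**Step 1: variances.** Averaging a stationary sequence over one holding time multiplies its spectral density by

$$\psi(\theta)=\frac1{1+\kappa(\theta)^2},\qquad\kappa(\theta)=\frac{2\sqrt{1-\alpha}\,|\sin(\theta/2)|}{\alpha}.$$

Each $\xi(x)$ has spectral density $(2-\alpha)\psi/(2\pi\alpha)$. The noise that (4) accumulates along $n$ distinct pairs therefore has variance at most

$$F(n)=\frac{2-\alpha}{2\pi\alpha}\int_{-\pi}^{\pi}\sum_{i=1}^n\psi^i\,d\theta\;\asymp\;\min\Big(\frac n\alpha,\sqrt{\frac n{1-\alpha}}\Big).$$

The last estimate has absolute constants and follows from $\sum_{i=1}^n\psi^i\asymp\min(n,\kappa^{-2})$.

Let $X_k=V_k(c_0)$, a centred stationary Gaussian sequence, and let $\nu^2$ be its variance. Its coefficients $\gamma^iw_{c_i}^{-1/2}$ lie in $[1/(4\sqrt M),1]$, so $\nu^2\ge F(H)/(16M)$. Hence $\nu\ge1$ and

$$F(2N\ell)\le C\sqrt{N\ell/H}\;F(H)\le CN^{-19}\nu^2.\tag{9}$$

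Put $U_n=\mathbb E_\tau X_{-\tau_n}$. If $f_X$ is the spectral density of $X$, then

$$\mathbb E_\tau\mathrm{Var}(X_{-\tau_n}-U_n)=\int f_X\,(1-\psi^n)\,d\theta\le F(n),\tag{10}$$

because $(1-\psi^n)\sum_{i=1}^H\psi^i\le\sum_{i=1}^n\psi^i$.

**Step 2: some gate sees a better draw on the next lap.** By (9) and (10), each of $U_\ell,U_{2\ell},\dots,U_{2N\ell}$ has variance $(1+o(1))\nu^2$. For two distinct indices $n,n'$ in this list, with $\tau'$ an independent copy of $\tau$,

$$0\le\mathrm{Cov}(U_n,U_{n'})\le\sum_{i<H}\mathbb E\,(1-\alpha)^{|\tau_{n+i}-\tau'_{n'+i}|}\le H\big(e^{-\ell/2}+4e^{-cN^2}\big).$$

The last step is Bernstein's inequality. The variable $\alpha\tau_1$ has mean one and exponential tails, uniformly in $\alpha$. So for $t\le2H$, we have $|\alpha\tau_t-t|\le\ell/4$ except with probability $2e^{-c\ell^2/H}$.

The covariance matrix is thus $\nu^2(I+o(1))$ in operator norm. The joint density is at most $e^{o(N)}$ times that of independent normal variables of variance $(1+o(1))\nu^2$.

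Put $n_j=(N+1-j)\ell$, and consider the event

$$U_{n_j}\le0\quad\text{and}\quad U_{n_j+N\ell}\ge\nu.\tag{11}$$

For independent variables it has probability at least $0.07$, and different gates use different variables. At least $N/4$ gates are tried. Hence (11) holds at some tried gate, except with probability $e^{-cN}$.

**Step 3: such a gate returns.** Put $g_{N+1}=c_0$. Unrolling (4) along the tracks gives

$$\begin{aligned}Q_k(g_i,\text{advance})&=f^i_k+\gamma^\ell p_i\,\mathbb E_\tau V_{k-\tau_\ell}(g_{i+1}),\\Q_k(g_i,\text{return})&=h^i_k+\gamma^{n_i}\,\mathbb E_\tau V_{k-\tau_{n_i}}(g_1).\end{aligned}$$

The last term is absent at untried gates. The variables $f^i_k$ and $h^i_k$ are centred normal, with variance at most $F(N\ell)$.

Fix a tried gate $j$ and put $n=n_j$. Starting at time $0$, draw holding times for the rest of this lap and all of the next. Let $\mathcal E$ be the sum of $|f^i|+|h^i|$ at the times when the gates are met, plus

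$$|X_{-\tau_n}-U_n|+|X_{-\tau_{n+N\ell}}-U_{n+N\ell}|.$$

Given the holding times, $\mathcal E$ is a sum of $O(N)$ absolute values of centred normal variables. The $L^N$ norm of such a variable is at most $\sqrt N$ times its standard deviation. Minkowski's inequality, (9) and (10) give $\|\mathbb E_\tau\mathcal E\|_{L^N}\le CN^{-8}\nu$. By Markov's inequality,

$$\mathbb E_\tau\mathcal E\le\eta\nu/32$$

at all tried gates, except with probability $e^{-N}$.

Now suppose (11) holds at $j$. Put $Z=\gamma^nV_{-\tau_n}(g_1)$, and let $\mathcal E'$ be the average of $\mathcal E$ over the holding times of the next lap. Advancing throughout that lap shows that $Z\ge\nu/2-\mathcal E'$.

Moving expectations outside maxima can only increase a value. A route that returns at a later tried gate receives at most $(1-\eta/2)Z^+$, apart from its noise. A route that ends at an untried action or in the corridor is worth at most $\mathcal E$, since $U_n\le0$. Therefore

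$$Q_0(g_j,\text{advance})\le\mathbb E_\tau\big[(1-\eta/2)Z^++\mathcal E\big],\qquad Q_0(g_j,\text{return})\ge\mathbb E_\tau[Z-\mathcal E].$$

Since $Z^+-Z\le\mathcal E'$ and $Z^+\ge\nu/2-\mathcal E'$, we obtain

$$Q_0(g_j,\text{return})-Q_0(g_j,\text{advance})\ge\eta\nu/4-4\,\mathbb E_\tau\mathcal E\ge\eta/8.\tag{12}$$

This proves the case $\beta=0$.

**Step 4: slow target updates.** Suppose $\Delta N^\beta\ge(\log N)^2$. In regular data every visited pair has count at least $N$, so $1-\alpha_x\le e^{-(\log N)^2}$ at these pairs. There, (3) is the recursion with rate $1$, perturbed by a term of size at most

$$(1-\alpha_x)\big(2\|Q_{k-1}\|_\infty+|z_k(x)|\big).$$

Take $\alpha_0=1/2$. Except with probability $e^{-N}$, both $\|z\|_\varphi$ and $\|\epsilon\|_\varphi$ are at most $N$. Lemma A.1 then gives $\|Q\|_\varphi\le4HN$.

Compare $Q$ with the chain that has rate $1$ at visited pairs, is driven by the same $z$, and agrees with $Q$ at unvisited pairs. By the same lemma, the two differ at time $0$ by at most $CH^2Ne^{-(\log N)^2}=o(\eta)$. Steps 1 to 3 apply to the comparison chain, and the margin in (12) absorbs the difference. □
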